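\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\PK}{\mathcal{P}_K}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The exact price of non-asymptotic validity\\ for one-sided tests of a mean under bounded kurtosis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether the mean of $n$ i.i.d.\ observations is positive, when the variance is unknown and the kurtosis is at most a known constant $K$. A test is called valid if its type~I error is at most $\alpha<1/2$ under every such null distribution. We construct a randomized modification of Student's test that is valid for all $n\ge n_0(\alpha,K)$ and nearly uniformly most powerful among valid tests. Against shifts of order $n^{-1/2}$ of any fixed nonlattice distribution with kurtosis $k<K$, no valid test has more power by more than $o(1/n)$, even if it is designed for that one alternative. Without the nonlattice condition, the gap is $O(1/n)$, uniformly for $k$ bounded away from $K$. We compute the best achievable power in closed form. For small effect sizes and nonlattice data, this gives the necessary and sufficient sample size up to a vanishing fraction of an observation. With Gaussian data, level $5\%$ and power $80\%$, validity over all distributions with kurtosis at most $9$ costs, in the limit, $4.47$ observations more than Student's test. The threshold $n_0$ and one tuning constant of the test are not made explicit.
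\end{abstract}

\section{Introduction}

Student's test is the usual tool for deciding whether an expectation is positive. Its level is exact for Gaussian data and only approximate otherwise. No useful test controls its level over all distributions with a finite variance \citep{BS}, but useful tests exist once the kurtosis is bounded. It is then natural to ask which of them is best, and how many observations the guarantee costs.

More formally, let $X_1,\dots,X_n$ be i.i.d.\ with mean $\mu$, variance $\sigma^2>0$, skewness $\lambda:=\E[(X_1-\mu)^3]/\sigma^3$ and kurtosis $k:=\E[(X_1-\mu)^4]/\sigma^4$, all unknown. Fix $K>1$ and $\alpha\in(0,1/2)$, and let $\PK$ be the set of distributions with $k\le K$. A test is a measurable map $\psi:\mathbb R^n\to[0,1]$, which gives the probability of rejecting $H_0:\mu\le0$. It is \emph{valid} if $\E_P[\psi]\le\alpha$ for every $P\in\PK$ with $\mu\le0$. The \emph{power envelope} at an alternative $Q$ is
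\[
\pi_n(Q):=\sup\{\E_Q[\psi]:\ \psi\text{ valid}\}.
\]
The tests in this supremum may depend on $Q$, and need not be invariant or unbiased. We construct a single valid test $\psi_n^*$ and control
\[
\Delta_n(Q):=\pi_n(Q)-\E_Q[\psi_n^*]
\]
when $\delta:=\sqrt n\,\mu/\sigma$ stays in a compact subset of $(0,\infty)$. In that regime, one more observation raises the power by an amount of order $1/n$. A gap of $o(1/n)$ is thus worth a vanishing fraction of an observation.

There is a substantial literature on procedures that are valid in finite samples and efficient in the limit. \citet{RW} obtained one for bounded variables; see \citet{MR} and \citet{ZD} for recent work under support constraints. Under a kurtosis bound, \citet{DGG24} derived explicit bounds on the distance to the first-order Edgeworth expansion and turned them into sufficient sample sizes for the test with known variance. Their $1/n$ rate needs a condition on the characteristic function, and they leave the case of an unknown variance open. \citet{DGG25} then built confidence intervals that are valid over $\PK$ with unknown variance and asymptotically equivalent to the usual interval. \citet{RM} did the same under a known bound on a central moment of order greater than two.

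The optimality proved in these last two articles is of first order. In terms of power it amounts to a gap of $o(1)$, which allows an unbounded number of wasted observations. Higher-order corrections of Student's test go back to \citet{Johnson} and \citet{Hall83}, and \citet{HJ} bound their error uniformly over classes of smooth distributions. These corrections are not known to be valid over $\PK$, which contains lattice distributions and distributions with rare large values. Comparisons of tests at order $1/n$ are classical in parametric models \citep{HL,PW}. To our knowledge, neither the envelope $\pi_n$ beyond first order nor the existence of a valid test that loses only boundedly many observations was known for $\PK$.

In this article, we settle both questions for kurtosis below $K$. Let $a:=\Phi^{-1}(1-\alpha)$ and
\begin{equation}\label{eq:ell}
\ell:=\frac{27}{256}\Big(\frac{\varphi(a)}{\alpha}\Big)^3 ,
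\end{equation}
where $\Phi$ and $\varphi$ are the standard Gaussian distribution function and density. For shifts of a nonlattice distribution with $k<K$, we show that both $\pi_n(Q)$ and $\E_Q[\psi_n^*]$ equal $\Pi_n(Q)+o(1/n)$, where
\begin{align}
\Pi_n(Q)&:=\Phi\Big(\delta-a+\frac{\lambda\delta(\delta+a)}{6\sqrt n}-\frac{\delta A(\delta)}{2n}-\frac{\ell\,(K-k)}{n}\Big),\label{eq:Pi}\\
A(\delta)&:=\frac{a^2}{2}+\frac{k-3}{12}(\delta^2+3a\delta+2a^2+1)-\frac{\lambda^2}{36}(8\delta^2+15a\delta+5a^2+2).\nonumber
\end{align}
The last term in \eqref{eq:Pi} is the price of validity. It is proportional to the part $K-k$ of the kurtosis bound that the distribution does not use. That part could be carried by an outlier too rare to appear in the sample. Table~\ref{tab:summary} sums up the results.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
& \emph{Moment conditions only} & \emph{Fixed nonlattice shape, $k<K$}\\
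\midrule
Gap $\Delta_n$ & $O(1/n)$, uniformly for $k\le K'<K$ & $o(1/n)$\\
& (Theorem~\ref{thm:unif}) & (Theorem~\ref{thm:main})\\
\midrule
Sample size & worst case over $\PK$, up to $O(1)$ & up to $o(1)$ before rounding\\
& (Corollary~\ref{cor:worst}) & (Corollary~\ref{cor:size})\\
\bottomrule
\end{tabular}
\caption{Summary of the results. The gap is for $\delta$ in a compact subset of $(0,\infty)$, and sample sizes are for an effect size tending to zero. Validity is always required over all of $\PK$.}
\label{tab:summary}
\end{table}

Section~\ref{sec:moment} defines the test and gives the results that hold under moment conditions only. Section~\ref{sec:exact} gives the exact envelope. Section~\ref{sec:practice} discusses practical aspects and limitations, and Section~\ref{sec:size} derives sample sizes. The main results are proved in Appendix~\ref{app:main}, using an Edgeworth expansion established in Appendix~\ref{app:edge}.

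\medskip
\noindent\textbf{Additional notation.} A distribution is \emph{standardized} if it has mean $0$ and variance $1$. It is \emph{nonlattice} if its characteristic function has modulus less than $1$ at every $t\ne0$. We write $P_n\to_4F$ if $P_n$ converges weakly to $F$ and the fourth moments converge. Under $\E_P$, the observations are i.i.d.\ with distribution $P$.

\section{Control of the level and of $\Delta_n$ under moment conditions only}\label{sec:moment}

We start by defining the test, for $n\ge3$. Let $V_n:=(\sum_{i=1}^nX_i^2)^{1/2}$ and $u_i:=X_i/V_n$. Student's test rejects for large values of $\sum_iu_i$. Set
\[
c_3:=\frac{2a^2+1}{6},\quad c_4:=\ell-\frac{a(3a^2+5)}{12},\quad c_5:=\frac{a(16a^2+23)}{72},\quad \gamma_n:=\ell K+\frac1{\log n}.
\]
From the first $m:=\lfloor\sqrt n\rfloor$ observations, called the pilot sample, compute
\[
\hat\sigma^2:=\frac1m\sum_{j\le m}X_j^2,\qquad
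\hat\lambda^2:=\min\Big\{2K,\ \Big(\frac1{m\hat\sigma^3}\sum_{j\le m}X_j^3\Big)^2\Big\},\qquad
\hat f(t):=\frac1m\sum_{j\le m}e^{itX_j}.
\]
Let $\omega_K:=1/(4\sqrt K)$. Let $\hat\omega$ be the smallest $\omega\in[\omega_K,\log n]$ such that $|\hat f(\omega/\hat\sigma)|\ge1-1/\log n$, and let $\hat\omega:=\log n$ if there is none.

Finally, let $W$ be independent of the data, with density proportional to $(\sin(x/6)/x)^6$. It is symmetric, it has a finite fourth moment, and its characteristic function $f_W$ vanishes outside $(-1,1)$. With $s_W^2:=\E[W^2]$, define
\begin{equation}\label{eq:T}
T_n:=\sum_{i=1}^n\big(u_i+c_3u_i^3+c_4u_i^4-|u_i|^{9/2}\big)+\frac{\hat\sigma W}{\hat\omega V_n}+\frac1n\Big(c_5\hat\lambda^2-\frac{a\,s_W^2}{2\hat\omega^2}\Big).
\end{equation}
We set $\hat\omega=\omega_K$ and $\hat\lambda=0$ if $\hat\sigma=0$, and $T_n=0$ if $V_n=0$. Given a constant $\tau>0$, the test $\psi_n^*$ rejects when
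\begin{equation}\label{eq:test}
T_n>a+\frac{\gamma_n}{n}\qquad\text{and}\qquad\max_{i\le n}|u_i|\le\tau .
\end{equation}
It is invariant under rescaling of the data.

The cubic term in \eqref{eq:T} is the classical skewness correction. The quartic term and $\gamma_n$ together charge the price $\ell(K-k)/n$, and the term $|u_i|^{9/2}$ absorbs errors of higher order. The second condition in \eqref{eq:test} forbids rejection in the presence of an outlier.

Adding noise to remove lattice effects is a known device; see for instance \citet{Lahiri}. Noise of a fixed size would cost a positive number of observations. Here its size is set by the empirical characteristic function, whose use was suggested by \citet[Section~4.1]{DGG24}, and it becomes negligible for nonlattice data.

\begin{theorem}[Validity]\label{thm:valid}
There exist $\tau\in(0,1/3]$ and $n_0$, depending only on $\alpha$ and $K$, such that $\psi_n^*$ is valid for every $n\ge n_0$.
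\end{theorem}

From now on $\tau$ has this value, and we put $\psi_n^*:=0$ for $n<n_0$. Then $\psi_n^*$ is valid, and $\Delta_n\ge0$, for every $n$.

\begin{theorem}[Uniform bounds]\label{thm:unif}
Let $I\subset(0,\infty)$ be compact and $1\le K'<K$. There are constants $C=C(\alpha,K,I)$ and $C'=C'(\alpha,K,K',I)$ such that, for every $n$ and every $Q\in\PK$ with $\delta\in I$,
\begin{enumerate}
\item[(i)] $|\E_Q[\psi_n^*]-\Pi_n(Q)|\le C/n$;
\item[(ii)] $\Delta_n(Q)\le C'/n$ if the kurtosis of $Q$ is at most $K'$.
\end{enumerate}
\end{theorem}

These theorems are proved in Sections~\ref{ssec:valid} and~\ref{ssec:opt}. Neither involves a condition on the characteristic function.

\begin{remark}
Raising the critical value of Student's statistic $t_n$ cannot achieve (ii). For a centered distribution with a density and a finite third moment, \citet{Hall87} shows that, uniformly in $x$,
\[
\Prob(t_n>x)=1-\Phi(x)-\frac{\lambda(2x^2+1)\varphi(x)}{6\sqrt n}+o(n^{-1/2}).
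\]
Since $\PK$ contains such distributions with $\lambda<0$, a valid deterministic critical value exceeds $a$ by at least a multiple of $n^{-1/2}$. With Gaussian data, this wastes at least of the order of $\sqrt n$ observations.
\end{remark}

\section{Exact power envelope under a nonlattice assumption}\label{sec:exact}

We first explain the constant \eqref{eq:ell}. With $y_0:=4\alpha/(3\varphi(a))$, we have $\ell=1/(4y_0^3)$. Minimizing a quartic then gives
\begin{equation}\label{eq:quartic}
-\alpha-\varphi(a)\,y\le\varphi(a)\,\ell\,y^4\quad\text{for all }y\in\mathbb R,\qquad\text{with equality at }y=-y_0 .
\end{equation}
Suppose that a null distribution has a rare atom at $y\sigma\sqrt n$, with $y<0$. The rest of the distribution then has a slightly positive mean. Per expected occurrence of the atom in the sample, this raises the rejection probability by $-\varphi(a)y$. A test recovers at most $\alpha$ by never rejecting when the atom appears. The atom uses kurtosis in proportion to $y^4$, so \eqref{eq:quartic} identifies the most harmful position. The next result, proved in Section~\ref{ssec:price}, makes this precise.

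\begin{proposition}[Efficient valid tests are conservative]\label{prop:price}
Let $F$ be standardized with kurtosis $k<K$, and let $P_n$ be centered with $P_n\to_4F$. Let $\psi_n$ be valid tests such that $\psi_n-\Ind\{n^{-1/2}\sum_iX_i>a\}\to0$ in probability under $P_n$. Then
\[
\E_{P_n}[\psi_n]\le\alpha-\frac{\varphi(a)\,\ell\,(K-k)}{n}+o(1/n).
\]
\end{proposition}

Our main theorem shows that nothing more has to be paid.

\begin{assumption}\label{hyp}
$F$ is a standardized nonlattice distribution with skewness $\lambda$ and kurtosis $k<K$. We denote by $F_\eta$ its shift by $\eta$.
\end{assumption}

\begin{theorem}[Exact envelope and optimality]\label{thm:main}
Under Assumption~\ref{hyp}, uniformly for $\delta=\eta\sqrt n$ in any compact subset of $(0,\infty)$,
\[
\pi_n(F_\eta)=\Pi_n(F_\eta)+o(1/n)\qquad\text{and}\qquad\Delta_n(F_\eta)=o(1/n).
\]
Moreover, $\E_F[\psi_n^*]=\alpha-\varphi(a)\ell(K-k)/n+o(1/n)$.
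\end{theorem}

The proof is in Section~\ref{ssec:opt}. The test $\psi_n^*$ depends on neither $F$ nor $\eta$. Assumption~\ref{hyp} is weaker than Cram\'er's condition and needs no moment beyond the fourth. It concerns only the distribution at which the power is evaluated. The level is guaranteed over all of $\PK$.

\section{Practical considerations}\label{sec:practice}

\subsection{Choice of $K$}

The bound $K$ has to be supplied by the user, and \citet{DGG24} propose $K=9$ as a default. By Theorem~\ref{thm:main}, a cautious choice is cheap in large samples: $K$ enters the optimal power only at order $1/n$, and it does so linearly. The skewness, the kurtosis and the regularity of the distribution need not be known.

\subsection{Limitations}

The coefficients in \eqref{eq:Pi} and \eqref{eq:T} are explicit, but we do not compute $\tau$, $n_0$ or the remainders. Our results therefore identify the benchmark for finite-sample procedures without certifying a numerical sample size. The test is randomized, and it depends on the order of the data through the pilot sample. We do not determine the $1/n$ term of the envelope at lattice distributions, nor the envelope at a general distribution with $k=K$.

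\section{Necessary and sufficient sample sizes}\label{sec:size}

Fix a power $\beta\in(\alpha,1)$ and let $d:=a+\Phi^{-1}(\beta)$. For an effect size $\eta=\mu/\sigma$, the normal approximation suggests $d^2/\eta^2$ observations.

\subsection{Sample size for a given distribution}

\begin{corollary}\label{cor:size}
Under Assumption~\ref{hyp}, let
\begin{align*}
N_F(\eta):={}&\frac{d^2}{\eta^2}-\frac{\lambda d(d+a)}{3\eta}+\frac{a^2}{2}+\frac{k-3}{12}(d^2+3ad+2a^2+1)\\
&-\frac{\lambda^2}{36}(5d^2+11ad+4a^2+2)+\frac{2\ell\,(K-k)}{d}.
\end{align*}
For every $\varepsilon>0$ and all small enough $\eta>0$, the test $\psi_n^*$ with $n=\lceil N_F(\eta)+\varepsilon\rceil$ has power at least $\beta$ at $F_\eta$, and no valid test with $n\le N_F(\eta)-\varepsilon$ does.
\end{corollary}

\begin{example}[Gaussian data]
Let $F$ be Gaussian and $K>3$. Before rounding, Student's test needs $d^2/\eta^2+a^2/2+o(1)$ observations \citep{HL}. Validity over $\PK$ therefore costs, in the limit, exactly
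\begin{equation}\label{eq:gauss}
\frac{27}{128}\Big(\frac{\varphi(a)}{\alpha}\Big)^3\,\frac{K-3}{d}
\end{equation}
additional observations. Table~\ref{tab:price} gives some values.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
& $\beta=80\%$ & $\beta=90\%$ & $\beta=95\%$\\
\midrule
$\alpha=10\%$ & 3.22 & 2.67 & 2.34\\
$\alpha=5\%$ & 4.47 & 3.80 & 3.38\\
$\alpha=1\%$ & 7.56 & 6.64 & 6.03\\
\bottomrule
\end{tabular}
\caption{Limiting number \eqref{eq:gauss} of additional observations for $K=9$.}
\label{tab:price}
\end{table}

\subsection{Sample size in the worst case}

In the design problem of \citet[Section~5.1]{DGG24}, the power must be reached for every distribution with the given effect size. With unknown variance, the answer is as follows.

\begin{corollary}\label{cor:worst}
Let $N(\eta)$ be the smallest $n$ for which some valid test has power at least $\beta$ at every $Q\in\PK$ with $\mu/\sigma=\eta$. As $\eta\to0$,
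\[
N(\eta)=\frac{d^2}{\eta^2}+\frac{d(d+a)\sqrt{K-1}}{3\eta}+O(1),
\]
and $\psi_n^*$ meets the requirement with $N(\eta)+O(1)$ observations.
\end{corollary}

Both corollaries are proved in Section~\ref{ssec:cor}.

\appendix

\section{Proof of the main theorems}\label{app:main}

\subsection{Outline of the proofs}

The class $\PK$ and the test are scale invariant, so we normalize distributions by $\E[X^2]=1$. We write
\[
y_i:=\frac{X_i}{\sqrt n},\quad \bar V:=\frac{V_n}{\sqrt n},\quad M:=\max_i|y_i|,\quad\theta:=\sqrt n\,\E[X],\quad m_j:=\E[X^j],\quad e_r:=n\E|y|^r,
\]
and $\varsigma:=s_W^2\,\E[\hat\omega^{-2}]$. Throughout, $n$ is large. Constants denoted $C$ or $c$, or implied by $O(\cdot)$, depend on the fixed parameters but not on $n$ or on the distribution. For i.i.d.\ $Y_i\ge0$ with mean $1$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Chernoff's bound give
\begin{equation}\label{eq:lower}
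\Prob\Big(\frac1p\sum_{i\le p}Y_i\le\frac14\Big)\le\exp\big(-cp/\E[Y_1^2]\big).
\end{equation}

The central tool is the following expansion, proved in Appendix~\ref{app:edge}.

\begin{proposition}\label{prop:edge}
Let $\Theta>0$. Suppose that $\E[X^2]=1$, $m_4\le2K$, $|X|\le\sqrt n$ almost surely and $|\theta|\le\Theta$. Then
\begin{multline*}
\Prob\Big(T_n>a+\frac{\gamma_n}n\Big)=\Phi\Big(\theta-a+\frac{m_3\theta(\theta+a)}{6\sqrt n}+\frac{\theta(q-\varsigma/2)+\ell m_4-\gamma_n}{n}-e_{9/2}\Big)\\
+O(e_5+n^{-9/8}),
\end{multline*}
where the implied constant depends only on $(\alpha,K,\Theta)$, and
\[
q:=\frac{\theta^2-a\theta+1}{8}-\frac{m_4}{24}(\theta^2+3a\theta+2a^2+1)+\frac{m_3^2}{72}(8\theta^2+15a\theta+5a^2+2).
\]
\end{proposition}

Section~\ref{ssec:trunc} removes the bound on $|X|$. Validity then follows from \eqref{eq:quartic}. For optimality, we associate with each alternative $Q$ a null distribution $P$ such that $\psi_n^*$ is almost the Neyman--Pearson test of $P$ against $Q$. Proposition~\ref{prop:price} shows that no competitive valid test rejects noticeably more often under $P$. Our choice of $P$ extends the least favorable Gaussian distribution of \citet{LS}. The idea that the power lost is quadratic in the distance to the likelihood ratio statistic appears in \citet{BCZ}.

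\subsection{Truncation}\label{ssec:trunc}

Let $P\in\PK$ with $\E[X^2]=1$ and $|\theta|\le\Theta$, so that $m_4=k+O(n^{-1/2})$. Let $\tau\le1/3$; constants in this subsection may depend on $\tau$. Define
\[
\chi_n(P):=\E\big[X^4\min(1,|y|^{1/2})\big]+\E[\hat\omega^{-4}]^{1/2}+\frac1{\log n},
\]
which is bounded. For $\rho\in\{\tau/2,2\tau\}$ and $0\le j\le4$, we have
\[
t_j:=n\E\big[|y|^j;|y|>\rho\big]=O(\chi_n/n).
\]
Let $P_\rho$ be the law of $X$ given $|y|\le\rho$, rescaled to have second moment $1$, and mark its characteristics with a tilde. The scaling factor is $1+O(\chi_n/n)$. Hence $|y|\le3\tau\le1$ under $P_\rho$, and
\begin{equation}\label{eq:tilde}
\begin{gathered}
\tilde\theta=\big(\theta-n\E[y;|y|>\rho]\big)\big(1+O(\chi_n/n)\big),\qquad \tilde m_3=m_3+O(\chi_n/\sqrt n),\\
\tilde m_4=m_4-nt_4+O(1/n),\qquad \tilde e_5\le\sqrt{3\tau}\,\tilde e_{9/2}=O(\chi_n/n),\qquad\tilde\varsigma=O(\chi_n).
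\end{gathered}
\end{equation}
In particular, Proposition~\ref{prop:edge} applies to $P_\rho$, with $\Theta+1$ in place of $\Theta$. By scale invariance of $T_n$,
\[
p(\rho):=\Prob_P\big(T_n>a+\gamma_n/n,\ M\le\rho\big)=\big(1-t_0+O(n^{-2})\big)\,\Prob_{P_\rho}(T_n>a+\gamma_n/n).
\]
We claim that
\begin{equation}\label{eq:sandwich}
p(\tau/2)-O(n^{-2})\le\E_P[\psi_n^*]\le p(2\tau)+O(n^{-2}).
\end{equation}
If $M\le\tau/2$ and $\bar V\ge1/2$, then $\max_i|u_i|\le\tau$. With \eqref{eq:lower}, this gives the first inequality. If $\max_i|u_i|\le\tau$ and $|y_i|>2\tau$ for some $i$, then $\bar V>2$ and $\sum_{j\ne i}y_j^2\ge(1-\tau^2)\bar V^2>3$. By independence and Chebyshev's inequality, this has probability at most $t_0\cdot O(1/n)=O(n^{-2})$, which gives the second.

\begin{lemma}\label{lem:power}
Uniformly over the distributions $P$ above,
\[
\E_P[\psi_n^*]=\Phi\Big(\theta-a+\frac{m_3\theta(\theta+a)}{6\sqrt n}+\frac{\theta q-\ell(K-m_4)}{n}\Big)+O\Big(\frac{\chi_n(P)}{n}\Big).
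\]
If $P_n\to_4F$ with $F$ standardized and nonlattice, then $\chi_n(P_n)\to0$.
\end{lemma}

\begin{proof}
The expansion follows from \eqref{eq:sandwich}, Proposition~\ref{prop:edge} and \eqref{eq:tilde}.

If $P_n\to_4F$, then $X^4$ is uniformly integrable, so the first term of $\chi_n$ tends to $0$. In probability, $\hat\sigma\to1$ and $\hat f(t)\to f_F(t)$ for each $t$, where $f_F$ is the characteristic function of $F$. As $\hat f$ is $\hat\sigma$-Lipschitz, the convergence is uniform on compact sets. On each compact subset of $(0,\infty)$, the maximum of $|f_F|$ is less than $1$. Hence $\hat\omega\to\infty$ in probability. Since $\hat\omega\ge\omega_K$, we get $\E[\hat\omega^{-4}]\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}\label{ssec:valid}

Let $\Theta:=\sqrt{2/\alpha}$, and let $C_0$ be the constant of Proposition~\ref{prop:edge} for $\Theta+1$. It does not depend on $\tau$, since $T_n$ does not. Choose $\tau\le1/3$ such that
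\[
C_0\sqrt{3\tau}\le\varphi(a)\qquad\text{and}\qquad(c_3+|c_4|)\,\tau\le a/4 .
\]
Let $P\in\PK$ with $\E[X^2]=1$ and $\theta\le0$.

\emph{Case $\theta<-\Theta$.} If $\max_i|u_i|\le\tau$, then $\sum_i(c_3u_i^3+c_4u_i^4)\le a/4$. Since $m\hat\sigma^2\le V_n^2$, the noise term in \eqref{eq:T} is at most $|W|/(\omega_K\sqrt m)$. The last term of \eqref{eq:T} is $O(1/n)$. Thus, outside an event of probability $o(1)$ that depends only on $W$, rejection implies $\sum_iX_i>0$. By Chebyshev's inequality, $\E_P[\psi_n^*]\le\theta^{-2}+o(1)\le\alpha/2+o(1)$.

\emph{Case $-\Theta\le\theta\le0$.} Take $\rho=2\tau$. In Proposition~\ref{prop:edge} applied to $P_\rho$, the argument of $\Phi$ is
\[
-a+\tilde\theta\big(1+O(n^{-1/2})\big)+\frac{\ell\tilde m_4-\gamma_n}{n}-\tilde e_{9/2}.
\]
By \eqref{eq:tilde} and $\theta\le0$, the term containing $\tilde\theta$ is at most $-n\E[y;|y|>\rho]+O(n^{-3/2})$. We replace it by this bound, expand $\Phi$ at $-a$, and use \eqref{eq:sandwich}. This gives
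\[
\E_P[\psi_n^*]\le\alpha+n\E\big[-\alpha-\varphi(a)y;\,|y|>\rho\big]+\varphi(a)\frac{\ell\tilde m_4-\gamma_n}{n}-\varphi(a)\tilde e_{9/2}+C_0\tilde e_5+O(n^{-9/8}).
\]
The choice of $\tau$ gives $C_0\tilde e_5\le\varphi(a)\tilde e_{9/2}$. By \eqref{eq:quartic}, the second term is at most $\varphi(a)\ell t_4$. Finally, $\tilde m_4+nt_4\le K+O(n^{-1/2})$. Therefore
\[
\E_P[\psi_n^*]\le\alpha-\frac{\varphi(a)}{n\log n}+O(n^{-9/8}).
\]
In both cases the bound is uniform in $P$, and it is at most $\alpha$ for large $n$.\qed

\subsection{Proof of Proposition~\ref{prop:price}}\label{ssec:price}

The argument is a quantitative version of the contamination used by \citet{BS}. Let $\bar y:=y\Ind\{|y|\le1\}$ and $S:=\sum_i\bar y_i$. Under $P_n$, we have $S=\sum_iy_i$ with probability tending to one, $S$ is asymptotically standard Gaussian, and $\E[e^{2|S|}]$ is bounded. The assumption on $\psi_n$ therefore gives
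\[
\E_{P_n}[\psi_n]\to\alpha,\qquad \mathrm{Cov}_{P_n}(\psi_n,S)\to\int_a^\infty x\varphi(x)\,dx=\varphi(a).
\]

For $t\in[0,1]$, let $P_{n,t}$ have density proportional to $e^{t\bar y}$ with respect to $P_n$. The function $t\mapsto n\E_{P_{n,t}}[y]$ vanishes at $0$. Its derivative $n\,\mathrm{Cov}_{P_{n,t}}(y,\bar y)$ tends to $1$, uniformly in $t$. Fix $\nu>0$ with $k+\nu y_0^4<K$. There is then $t=(\nu y_0+o(1))/n$ such that
\[
P_n':=\Big(1-\frac\nu{n^2}\Big)P_{n,t}+\frac{\nu}{n^2}\,\mathrm{Dirac}(-y_0\sqrt n)
\]
is centered. Its variance tends to $1$ and its fourth moment to $k+\nu y_0^4$. So $P_n'\in\PK$ for large $n$, and validity yields
\[
\alpha\ge\Big(1-\frac\nu{n^2}\Big)^n\,\frac{\E_{P_n}[\psi_ne^{tS}]}{\E_{P_n}[e^{tS}]}=\E_{P_n}[\psi_n]+\frac{\nu\,(\varphi(a)y_0-\alpha)}{n}+o(1/n).
\]
By the equality case of \eqref{eq:quartic}, $\varphi(a)y_0-\alpha=\varphi(a)\ell y_0^4$. Letting $\nu y_0^4$ increase to $K-k$ completes the proof.\qed

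\subsection{Proof of Theorems~\ref{thm:unif} and~\ref{thm:main}}\label{ssec:opt}

\textbf{Step 1: power of $\psi_n^*$.} Let $Q\in\PK$ with $\delta\in I$, normalized by $\E_Q[X^2]=1$. Then
\[
\theta=\delta-\frac{\delta^3}{2n}+O(n^{-2}),\qquad m_3=\lambda+\frac{3\delta}{\sqrt n}+O(n^{-1}),\qquad m_4=k+O(n^{-1/2}).
\]
Substituting in Lemma~\ref{lem:power} gives
\begin{equation}\label{eq:power}
\E_Q[\psi_n^*]=\Pi_n(Q)+O(\chi_n(Q)/n).
\end{equation}
This proves Theorem~\ref{thm:unif}(i). Lemma~\ref{lem:power} with $P=F$ proves the last claim of Theorem~\ref{thm:main}.

\medskip
\textbf{Step 2: a least favorable null distribution.} Suppose now that $k\le K'<K$. The symbols $\theta$ and $m_3$ continue to refer to $Q$. Fix $\varepsilon\le\tau/2$, and set $\bar y:=y\Ind\{|y|\le\varepsilon\}$ and $h(y):=\bar y-a\bar y^2/2$. Uniformly for $s\in[0,\max I+1]$,
\[
\E_Q[e^{-sh(y)}]=1+O(1/n),\qquad n\E_Q[ye^{-sh(y)}]=\theta-s+O(n^{-1/2}).
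\]
Hence there is $s=\theta+O(n^{-1/2})$ such that the distribution $P$ with $dP/dQ\propto e^{-sh(y)}$ is centered. We have
\begin{equation}\label{eq:density}
|dP/dQ-1|\le C\min(|y|,\varepsilon)+O(1/n),
\end{equation}
where $C$ does not depend on $\varepsilon$. It follows that $\E_P[X^2]=1+O(n^{-1/2})$ and $\E_P[X^4]\le(1+C\varepsilon)K'+o(1)$. We fix $\varepsilon$ small enough that $P\in\PK$ for large $n$. This is the only use of $K'<K$ in the proof of Theorem~\ref{thm:unif}(ii).

Put $\chi:=\chi_n(P)+\chi_n(Q)$. Lemma~\ref{lem:power}, applied to $P$ after rescaling, gives
\begin{equation}\label{eq:levelP}
\E_P[\psi_n^*]=\alpha-\frac{\varphi(a)\,\ell\,(K-\E_P[X^4])}{n}+O(\chi/n).
\end{equation}

Let $G:=\sum_ih(y_i)-a/2+c_3m_3/\sqrt n$. The likelihood ratio of the sample is
\[
\Lambda:=\frac{dQ^{\otimes n}}{dP^{\otimes n}}=b\,e^{sG},\qquad b:=\frac{1}{\E_P[e^{sG}]}=e^{sa-s^2/2+o(1)}.
\]
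For a test $\psi$, define $\mathcal R(\psi):=\E_P\big[|\Lambda-b|\,|\psi-\Ind\{G>0\}|\big]\ge0$. Since $\E_Q[\psi]-b\,\E_P[\psi]=\E_P[(\Lambda-b)_+]-\mathcal R(\psi)$, we have
\begin{equation}\label{eq:NP}
\E_Q[\psi]-\E_Q[\psi_n^*]=b\big(\E_P[\psi]-\E_P[\psi_n^*]\big)+\mathcal R(\psi_n^*)-\mathcal R(\psi).
\end{equation}

\medskip
\textbf{Step 3: $\mathcal R(\psi_n^*)=O(\sqrt\chi/n)$.} Let $\mathcal D$ be the event that the decision \eqref{eq:test} differs from $\Ind\{G>0\}$. We have $|\Lambda-b|\le(\Lambda+b)\min(1,s|G|)$. It is thus enough to bound $\E[\min(1,|G|);\mathcal D]$ under $P$ and under $Q$. What follows holds under both.

The event $\mathcal E:=\{M\le\varepsilon,\ \bar V\ge1/2\}$ has probability $1-O(\chi/n)$. On $\mathcal E$, we have $\max_i|u_i|\le\tau$. The test then rejects exactly when $G+D>0$, where
\[
D:=\bar V\,(T_n-a-\gamma_n/n)-G .
\]
Split the indices into two halves $I_1$ and $I_2$, with the pilot sample in $I_1$. Using \eqref{eq:T} and $|\bar V-(1+\bar V^2)/2|\le(\bar V^2-1)^2$, we find $|D|\le C(D_1+D_2)$ on $\mathcal E$, where
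\[
D_j:=\frac{\hat\sigma|W|}{\hat\omega\sqrt n}\Ind\{j=1\}+\Big|\sum_{i\in I_j}\Big(\bar y_i^3-\frac{m_3}{n^{3/2}}\Big)\Big|+\Big(\sum_{i\in I_j}\Big(\bar y_i^2-\frac1n\Big)\Big)^2+\sum_{i\in I_j}\bar y_i^4+\frac1n .
\]
By \eqref{eq:density}, the three sums have means $O(1/n)$, $O(n^{-1/2})$ and $O(1/n)$ respectively. Moreover, $n\E[\bar y^8]\le n\E[\bar y^6]\le\chi/n$, and $\E[\hat\sigma^2\hat\omega^{-2}]\le C\chi$ by the Cauchy--Schwarz inequality. Expanding the second and fourth moments of the sums gives $\E[D_j^2]\le C\chi/n$.

On $\mathcal D\cap\mathcal E$ we have $|G|\le|D|$, so $|G|\le2CD_j$ for some $j$. The sum of the $h(y_i)$ over the other half is independent of $W$ and of $(X_i)_{i\in I_j}$. By the Berry--Esseen inequality, it falls in any interval of length $x$ with probability $O(x+n^{-1/2})$. Therefore
\[
\E\big[|G|;\,|G|\le2CD_j\big]=O\big(\E[D_j(D_j+n^{-1/2})]\big)=O(\sqrt\chi/n),
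\]
which proves the claim.

\medskip
\textbf{Step 4: conclusion.} If $\psi$ is valid, then $\E_P[\psi]\le\alpha$. By \eqref{eq:levelP}, \eqref{eq:NP} and Step~3,
\begin{equation}\label{eq:crude}
\E_Q[\psi]-\E_Q[\psi_n^*]+\mathcal R(\psi)\le C/n .
\end{equation}
This proves Theorem~\ref{thm:unif}(ii).

For Theorem~\ref{thm:main}, take any sequence $\delta_n\in I$. Let $Q_n$ be the normalized version of $F_{\delta_n/\sqrt n}$, and let $P_n$ be the associated null distribution. Then $Q_n\to_4F$, and $P_n\to_4F$ by \eqref{eq:density}. Hence $\chi\to0$, by Lemma~\ref{lem:power}.

Choose valid tests $\psi_n$ with $\E_{Q_n}[\psi_n]\ge\pi_n(Q_n)-n^{-2}$. Since $\psi_n^*$ is valid, \eqref{eq:crude} gives $\mathcal R(\psi_n)\to0$. Under $P_n$, the variable $G=\sum_iy_i-a+o_P(1)$ has a continuous limit law, while $b$ and $s$ are bounded away from $0$. It follows that $\psi_n-\Ind\{\sum_iy_i>a\}\to0$ in probability. Proposition~\ref{prop:price} and \eqref{eq:levelP} now give
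\[
\E_{P_n}[\psi_n]\le\E_{P_n}[\psi_n^*]+o(1/n).
\]
By \eqref{eq:NP} and Step~3, $\Delta_n(Q_n)=o(1/n)$. Together with \eqref{eq:power}, this proves the theorem.\qed

\subsection{Proof of Corollaries~\ref{cor:size} and~\ref{cor:worst}}\label{ssec:cor}

Since $n^{-1/2}=\eta/\delta$, the argument of $\Phi$ in \eqref{eq:Pi} is
\[
\delta-a+\frac{\lambda\eta(\delta+a)}6-\eta^2\Big(\frac{A(\delta)}{2\delta}+\frac{\ell(K-k)}{\delta^2}\Big).
\]
Near $\delta=d$, its derivative in $\delta$ is $1+O(\eta)$. It equals $\Phi^{-1}(\beta)$ at
\[
\delta_*=d-\frac{\lambda\eta(d+a)}6+\eta^2\Big(\frac{\lambda^2(d+a)}{36}-\frac{A(d)}{2d}-\frac{\ell(K-k)}{d^2}\Big)+O(\eta^3),
\]
and $\delta_*^2/\eta^2=N_F(\eta)+O(\eta)$. Hence, for $n=N_F(\eta)+x$ with $x$ bounded,
\begin{equation}\label{eq:x}
\Pi_n(F_\eta)=\Phi\Big(\Phi^{-1}(\beta)+\frac{d\,x}{2n}\Big)+O(n^{-3/2}).
\end{equation}
This computation holds uniformly over standardized $F\in\PK$, lattice or not.

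Corollary~\ref{cor:size} follows from \eqref{eq:x} and Theorem~\ref{thm:main}. For the lower bound, we use that $\pi_n$ is nondecreasing in $n$, since observations can be discarded.

We turn to Corollary~\ref{cor:worst}. Pearson's inequality $\lambda^2\le k-1$ and Theorem~\ref{thm:unif}(i) show that the power of $\psi_n^*$ is at least
\[
\Phi\Big(\delta-a-\frac{\sqrt{K-1}\,\delta(\delta+a)}{6\sqrt n}\Big)-\frac Cn
\]
at every $Q\in\PK$ with effect size $\eta$, for $\delta$ near $d$. The computation above then gives the upper bound.

For the lower bound, let $F$ be the standardized two-point distribution with $k=K$ and $\lambda=-\sqrt{K-1}$. Its lower atom has mass $p<1/2$, and its kurtosis is $1/(p(1-p))-3$. Apply Step~2 of Section~\ref{ssec:opt} to $Q=F_\eta$. The distribution $P$ has the same atoms as $Q$ and a smaller mean, so the mass of its lower atom lies between $p$ and $p+O(n^{-1/2})<1/2$. Thus $P\in\PK$, and \eqref{eq:crude} holds. With \eqref{eq:power}, this gives $\pi_n(F_\eta)\le\Pi_n(F_\eta)+C/n$. By \eqref{eq:x}, the right-hand side is less than $\beta$ when $x$ is a sufficiently negative constant. Monotonicity of $\pi_n$ completes the proof.\qed

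\section{Proof of Proposition~\ref{prop:edge}}\label{app:edge}

Here $|y|\le1$, so $e_r\le e_4\le2K/n$ for $r\ge4$. Also $m_3^2\le m_4\le2K$ and $e_5\ge n^{-3/2}$. Define
\[
v_i:=y_i^2-\frac1n,\quad w_i:=y_i^3-\frac{m_3}{n^{3/2}},\quad J:=\frac{\hat\sigma W}{\hat\omega\sqrt n},\quad\Gamma:=\gamma_n+\frac{a\,s_W^2}{2\hat\omega^2}-c_5\hat\lambda^2 .
\]
The variables $v_i$ and $w_i$ are centered, with variances at most $2K/n^2$. The variable $\Gamma$ is bounded.

\subsection{Reduction to a $U$-statistic}

Call an index $i$ large if $|y_i|>n^{-1/5}$. The expected number of large indices is at most $2Kn^{-1/5}$. Hence there are at most five of them with probability $1-O(n^{-6/5})$.

Let $\zeta:=n^{-3/8}$, and let $\sum'$ denote a sum over the other indices. The sums $\sum'y_i^2$, $\sum'|y_i|^3$ and $\sum'y_i^4$ have means $1+O(n^{-3/5})$, $O(n^{-1/2})$ and $O(n^{-1})$. Their terms are at most $n^{-2/5}$, $n^{-3/5}$ and $n^{-4/5}$, and the first sum has variance $O(1/n)$. By Bernstein's inequality, with probability $1-O(n^{-2})$,
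\[
\Big|\sum{}'y_i^2-1\Big|\le\zeta,\qquad\sum{}'|y_i|^3\le\zeta,\qquad\sum{}'y_i^4\le\zeta^2 .
\]

We work on the intersection of these events. Let $H:=\bar V^2-1=\sum_iv_i$ and $\varrho:=\zeta+5M^2$. Then $-\zeta\le H\le\varrho$, $\sum_i|y_i|^3\le\varrho$ and $\sum_iy_i^4\le\varrho^2$. Expanding the powers of $\bar V$ gives
\begin{multline*}
\bar V\Big(T_n-a-\frac{\gamma_n}n\Big)=J-\frac\Gamma n-a\Big(1+\frac H2-\frac{H^2}8\Big)\\
+\sum_i\big(y_i+c_3(1-H)y_i^3+c_4y_i^4-|y_i|^{9/2}\big)+O(\varrho^3).
\end{multline*}
We have $\varrho^3\le C(n^{-9/8}+\sum_i|y_i|^5)$ and $|w_iv_i|\le C(|y_i|^5+n^{-5/2})$. We now separate the diagonal terms in $H^2$ and in $H\sum_iy_i^3$. For a large enough constant $C_1$, the left-hand side lies between $Z^-$ and $Z^+$, where
\begin{align*}
Z^\pm&:=\sum_i\xi_i^\pm+R+J-\frac\Gamma n-a,\qquad R:=\sum_{i\ne j}\Big(\frac a8v_i-c_3w_i\Big)v_j,\\
\xi^\pm&:=y-\Big(\frac a2+\frac{c_3m_3}{\sqrt n}\Big)v+c_3y^3+\frac a8v^2+c_4y^4-|y|^{9/2}\pm C_1\big(|y|^5+n^{-17/8}\big).
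\end{align*}
It is thus enough to prove the expansion for $\Prob(Z^\pm>0)$. We drop the sign, write $L:=\sum_i\xi_i$, and let $g$ be the characteristic function of $\xi$.

\subsection{Control of the characteristic function}

Let $f$ be the characteristic function of $X$, and define the pilot event
\[
\mathcal A:=\Big\{\hat\sigma\ge\frac12,\ \sup_{|s|\le2\log n}|\hat f(s)-f(s)|\le\frac1{2\log n}\Big\}.
\]
Both $f$ and $\hat f$ are $\sqrt n$-Lipschitz. Hoeffding's inequality on a grid of mesh $1/n$, together with \eqref{eq:lower}, gives $\Prob(\mathcal A^c)=O(n^{-4})$. On $\mathcal A$, the variable $Z$ has no atoms. The Gil-Pelaez inversion formula gives
\begin{equation}\label{eq:inv}
\Prob(Z>0,\mathcal A)=\frac{\Prob(\mathcal A)}2+\frac1\pi\int_0^\infty\operatorname{Im}\E[\Ind_{\mathcal A}e^{itZ}]\,\frac{dt}t .
\end{equation}
Integrating out $W$, we have $\E[\Ind_{\mathcal A}e^{itZ}]=e^{-ita}\,\E[\Ind_{\mathcal A}\Psi(t)e^{it(L+R)}]$, where
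\[
\Psi(t):=e^{-it\Gamma/n}f_W\Big(\frac{t\hat\sigma}{\hat\omega\sqrt n}\Big).
\]
The factor $\Psi(t)$ depends only on the pilot sample. It vanishes for $t\ge\sqrt n\,\hat\omega/\hat\sigma$, and on $\mathcal A$ this threshold is at most $2\sqrt n\log n$.

Since $\xi=y+O(y^2+1/n)$, we have $|g(t)-f(t/\sqrt n)|\le Ct/n$. Let $X'$ be an independent copy of $X$. For $|s|\le2\omega_K$,
\[
|f(s)|^2=\E\cos(s(X-X'))\le1-s^2\,\mathrm{Var}(X)+\frac{32K}{24}s^4\le1-\frac{s^2}2 .
\]
Consequently,
\begin{equation}\label{eq:g1}
|g(t)|\le1-\frac{t^2}{8n}\qquad\text{for }\log n\le t\le2\omega_K\sqrt n .
\end{equation}
On $\mathcal A$, the definition of $\hat\omega$ gives $|f(s)|\le1-1/(2\log n)$ for $2\omega_K\le s<\hat\omega/\hat\sigma$. Hence, for each $t\ge2\omega_K\sqrt n$,
\begin{equation}\label{eq:g2}
\text{either}\quad\Ind_{\mathcal A}\Psi(t)=0\text{ almost surely},\qquad\text{or}\quad|g(t)|\le1-\frac1{4\log n}.
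\end{equation}

\subsection{Control of the high frequencies}

We use a standard device for $U$-statistics \citep{BGZ}. For $2\le p\le n-m$, let $R_p$ be the sum of the terms of $R$ that involve one of the last $p$ indices. Terms with different index sets are uncorrelated, and each has second moment $O(n^{-4})$. So $\E[R_p^2]\le Cp/n^3$, and the first absolute moments of the terms sum to $O(1)$.

Write $e^{itR_p}=1+itR_p+O(t^2R_p^2)$. In each term coming from $1+itR_p$, at least $p-2$ of the last $p$ observations enter only through $L$. Therefore
\[
\big|\E[\Ind_{\mathcal A}e^{itZ}]\big|\le C(1+t)\,|g(t)|^{p-2}+Ct^2p/n^3 .
\]
For $\log n\le t\le n^{1/4}$, take $p=n-m$ and use \eqref{eq:g1}. This range contributes $O(n^{-3/2})$ to \eqref{eq:inv}. For $n^{1/4}\le t\le2\sqrt n\log n$, take $p=\lceil n^{3/4}\rceil$. By \eqref{eq:g1} and \eqref{eq:g2}, either the integrand vanishes or $|g(t)|^{p-2}\le\exp(-cn^{1/4})$. This range contributes $O(n^{-5/4}\log^2n)$. For larger $t$, the integrand vanishes.

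\subsection{Control of the low frequencies}

Let $0\le t\le\log n$ and $z:=it$. We write $O_*(x)$ for a function $r$ such that $\int_0^{\log n}|r(t)|\,dt/t\le Cx$. Since $\E[Z^2]\le C$, we have $|\operatorname{Im}\E[\Ind_{\mathcal A^c}e^{itZ}]|\le Ct/n^2$. The indicator can thus be dropped on this range.

Let $\Xi:=-z\Gamma+z^2s_W^2\hat\sigma^2/(2\hat\omega^2)$. Then
\[
\Psi(t)=1+\frac\Xi n+O\Big(\frac{t(1+t)^3(1+\hat\sigma^4)}{n^2}\Big).
\]
As $\E[\hat\sigma^4]\le2K$ and $\E[R^2]\le C/n^2$, it follows that
\begin{equation}\label{eq:three}
\E[\Psi(t)e^{z(L+R)}]=g(t)^n+z\,\E[Re^{zL}]+\frac1n\E[\Xi e^{zL}]+O_*(n^{-3/2}).
\end{equation}

\emph{First term.} On this range $|g|\ge1/2$, so the fifth derivative of $\log g$ is $O(\E|\xi|^5)$. Hence $n\log g(t)=\sum_{j\le4}\kappa_jz^j/j!+O(t^5e_5)$, where $\kappa_j$ is the $j$-th cumulant of $L$. We use $n\E[y]=\theta$, $n\E[y^2]=1$, $n\E[y^3]=m_3/\sqrt n$ and $n\E[y^4]=m_4/n$. Up to errors $O(e_5+n^{-9/8})$,
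\begin{align*}
\kappa_1&=\theta+\frac{c_3m_3}{\sqrt n}+\frac1n\Big(\frac a8(m_4-1)+c_4m_4\Big)-e_{9/2},\\
\kappa_2&=1-\frac{am_3}{\sqrt n}+\frac1n\Big(a\theta-\theta^2+\frac{a^2}4(m_4-1)+2c_3(m_4-m_3^2)\Big),\\
\kappa_3&=\frac{m_3}{\sqrt n}-\frac1n\Big(3\theta+\frac{3a}2(m_4-1)\Big),\qquad\qquad\kappa_4=\frac{m_4-3}n .
\end{align*}
In particular, $g(t)^{n-2}$ and $g(t)^{n-m}$ both equal $e^{z\theta+z^2/2}\big(1+O((1+t)^5n^{-1/2})\big)$.

\emph{Second term.} By independence,
\[
\E[Re^{zL}]=n(n-1)\,g(t)^{n-2}\,\E\big[(av/8-c_3w)e^{z\xi}\big]\,\E[ve^{z\xi}].
\]
Since $v$ and $w$ are centered, $n\E[ve^{z\xi}]=zm_3/\sqrt n+O((1+t)^2/n)$ and $n\E[we^{z\xi}]=O(t/n)$. Hence
\[
z\,\E[Re^{zL}]=\frac{a\,m_3^2z^3}{8n}\,e^{z\theta+z^2/2}+O_*(n^{-3/2}).
\]

\emph{Third term.} Let $L_m:=\sum_{i\le m}\xi_i$. Then $\E[\Xi e^{zL}]=g(t)^{n-m}\,\E[\Xi e^{zL_m}]$ and $\E[L_m^2]\le Cn^{-1/2}$. We also have $\E|\hat\sigma^2-1|\le Cm^{-1/2}$. For independent centered $Y_i$, the inequality of \citet{vBE} states that $\E|\sum_iY_i|^{4/3}\le2\sum_i\E|Y_i|^{4/3}$. Applied to $Y_i=X_i^3-m_3$, it gives $\E|\hat\lambda^2-m_3^2|\le Cm^{-1/4}$, because $\hat\lambda^2$ is bounded and $m_3^2\le2K$. Therefore
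\[
\frac1n\E[\Xi e^{zL}]=\frac1n\Big(\big(c_5m_3^2-\gamma_n-\tfrac12a\varsigma\big)z+\tfrac12\varsigma z^2\Big)e^{z\theta+z^2/2}+O_*(n^{-9/8}).
\]

\subsection{Inversion}

Let $x:=a-\theta$. Collecting the three terms of \eqref{eq:three}, we obtain
\[
\E[e^{zZ}]=e^{-zx+z^2/2}\Big(1+\frac{p_1}{\sqrt n}+\frac{p_2+p_1^2/2}{n}-e_{9/2}\,z\Big)+O_*(e_5+n^{-9/8}),
\]
where
\begin{align*}
p_1&:=\frac{m_3}6\,z\big((z-a)(z-2a)+1\big),\qquad p_2:=B_0+m_4B_4+m_3^2B_3+\frac\varsigma2(z^2-az)-\gamma_nz,\\
B_0&:=-\frac a8z+\frac12\Big(a\theta-\theta^2-\frac{a^2}4\Big)z^2+\Big(\frac a4-\frac\theta2\Big)z^3-\frac18z^4,\\
B_4&:=\Big(\frac a8+c_4\Big)z+\Big(\frac{a^2}8+c_3\Big)z^2-\frac a4z^3+\frac1{24}z^4,\qquad B_3:=c_5z-c_3z^2+\frac a8z^3 .
\end{align*}
The integral of the main term over $t>\log n$ is $O(n^{-2})$. In \eqref{eq:inv}, the function $e^{-zx+z^2/2}$ inverts to $\Phi(-x)$. For $j\ge0$, the function $z^{j+1}e^{-zx+z^2/2}$ contributes $\mathrm{He}_j(x)\varphi(x)$, where $\mathrm{He}_j(x):=\int(x+it)^j\varphi(t)\,dt$ is the $j$-th Hermite polynomial.

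Let $\mathcal H$ be the linear map $z^{j+1}\mapsto\mathrm{He}_j(x)$. Substituting $x=a-\theta$ and the values of $c_3$, $c_4$ and $c_5$ gives
\begin{gather*}
\mathcal Hp_1=\frac{m_3\theta(\theta+a)}6,\qquad\mathcal HB_0=\frac{\theta(\theta^2-a\theta+1)}8,\qquad\mathcal H(z^2-az)=-\theta,\\
\mathcal HB_4=\ell-\frac{\theta(\theta^2+3a\theta+2a^2+1)}{24},\\
\mathcal H\Big(m_3^2B_3+\frac{p_1^2}2\Big)=\frac x2(\mathcal Hp_1)^2+\frac{m_3^2\,\theta\,(8\theta^2+15a\theta+5a^2+2)}{72}.
\end{gather*}
Hence, up to an error $O(e_5+n^{-9/8})$,
\[
\Prob(Z>0)=\Phi(-x)+\varphi(x)\Big(\frac{\mathcal Hp_1}{\sqrt n}+\frac{x(\mathcal Hp_1)^2}{2n}+\frac{\theta(q-\varsigma/2)+\ell m_4-\gamma_n}{n}-e_{9/2}\Big).
\]
By a second-order Taylor expansion of $\Phi$ at $-x$, the right-hand side equals the main term of Proposition~\ref{prop:edge} up to $O(n^{-3/2})$.\qed

\end{document}
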